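# THE PROXIMAL POINT ALGORITHM AND MANIFOLDS WITHOUT FOCAL POINTS

Claude

*Autonomous unpublished manuscript*

Ferreira and Oliveira asked on which manifolds, besides the Hadamard ones, the proximal point algorithm can be defined. We answer this question for every complete Riemannian manifold, and every open convex subset of one, that carries a convex function with closed sublevel sets and exactly one minimizer. The algorithm is single-valued for all convex objectives with closed sublevel sets if and only if there are no focal points. The same condition is necessary and sufficient for Fejér convergence. It also decides the complexity on the powers of the manifold, when arbitrary proximal parameters are allowed. Without focal points, the optimal Euclidean estimate, with constant 1/4, holds on every power. With focal points, the best constant on the $N$-th power grows at least linearly in $N$.

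*Keywords:* Proximal point; Focal point; Convex function; Riemannian manifold

*Mathematics Subject Classifications 2020:* 90C25, 53C22, 49M37

## 1. INTRODUCTION

Ferreira and Oliveira [7] carried the proximal point algorithm of Martinet [14] and Rockafellar [16] over to Hadamard manifolds. They proved that each step has exactly one solution, that the distance to each minimizer never increases, and that the iterates converge when minimizers exist. Their paper ends by asking on which other manifolds the method can be defined. We show that the answer is given by a classical condition on Jacobi fields, which allows curvature of both signs.

Let $M$ be a complete Riemannian manifold. Let $\Omega\subset M$ be a nonempty open set which is *convex*, that is, which contains all minimizing geodesics between its points. The case $\Omega=M$ is the setting of [7]; proper subsets are included in order to cover regions of spheres and other compact manifolds. Denote by $\Gamma(\Omega)$ the class of functions $f:\Omega\to\mathbb R$ that are convex along the geodesics of $\Omega$ and whose sublevel sets are closed in $M$. For $\Omega=M$ this is the class of all convex functions. A *proximal sequence* for $f\in\Gamma(\Omega)$ is any sequence in $\Omega$ with

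$$x_{k+1}\in\operatorname*{argmin}_{y\in\Omega}\{f(y)+\lambda_k\rho_{x_k}(y)\},\qquad \rho_x(y)=\tfrac12d^2(x,y),\tag{1}$$

where $\lambda_k>0$. Put $T_k=\sum_{j<k}1/\lambda_j$ and let $U^*$ be the minimizer set of $f$. Throughout the paper we assume:

**(H)** *Some function $h\in\Gamma(\Omega)$ has exactly one minimizer.*

An assumption of this kind is unavoidable. On a compact manifold all convex functions are constant, so the algorithm never moves, whatever the geometry.

Our main result, Theorem 6.3, says that under (H) each of the following properties is equivalent to the absence of focal points in $\Omega$.

- The subproblem in (1) always has exactly one solution.
- The distance from $x_k$ to each point of $U^*$ is always nonincreasing.
- There is a constant $C$, independent of $N$, such that on every power $\Omega^N$, for all objectives with $U^*\neq\emptyset$ and all parameters,

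$$f(x_k)-\min f\le C\,\frac{d^2(x_0,U^*)}{T_k}.\tag{2}$$

Moreover, the best constant in (2) is either $1/4$ for all $N$, or at least $cN$ for some $c>0$ and all large $N$. Powers of a manifold are the natural domains for problems with manifold-valued data; see [20]. For a spherical cap, the transition occurs exactly at radius $\pi/4$.

In Euclidean space, (2) was proved with $C=1/2$ by Güler [10], and with the optimal $C=1/4$ by Taylor, Hendrickx and Glineur [18]. In nonpositive curvature it was proved with $C=1/2$ in [1] and [3]. To our knowledge, the constant $1/4$ is new even for Hadamard manifolds. Positive curvature has been admitted under an upper curvature bound and a restriction on the size of the domain; see [6] and [15]. Bounded sequences on general manifolds were treated in [2] under the Kurdyka–Łojasiewicz inequality. All of these are sufficient conditions.

The relations among focal points, convexity of spheres and uniqueness of nearest points on segments are classical; see [4], [5] and also [13]. Given these relations, it is not hard to see that the algorithm is well defined without focal points. Our main work lies in the converse statements, which meet two obstacles. First, a manifold with focal points may have few real-valued convex functions, and all test objectives must be built from the single function in (H). Second, a focal point causes only a small violation of the Fejér inequality, while (2) tolerates any constant. Section 3 deals with the first obstacle. Section 6 makes the violation compound. That step combines the familiar device of passing to powers with rotation by many short projections, an idea used for instance by Hundal [12].

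## 2. BASIC CONCEPTS

The facts recalled here can be found in [17]. Manifolds are connected and of finite positive dimension. Powers carry the product metric. We write $d_q=d(q,\cdot)$.

A pair $(q,p)$ is *regular* if $q$ and $p$ are joined by exactly one minimizing geodesic and are not conjugate along it. Equivalently, $p$ is not a cut point of $q$. The regular pairs form an open set on which $d^2$ is smooth and $\operatorname{grad}\rho_q(p)=-\exp_p^{-1}q$.

Let $(q,p)$ be regular, with $q\ne p$, and let $\gamma$ be the normalized minimizing geodesic from $q=\gamma(0)$ to $p=\gamma(s)$. Every vector at $p$ is the value $J(s)$ of exactly one Jacobi field with $J(0)=0$, and

$$\operatorname{Hess}\rho_q(p)\,J(s)=sJ'(s).\tag{3}$$

Let $S_q(p)$ be the restriction of $\operatorname{Hess}d_q(p)$ to $\gamma'(s)^\perp$. Then $\operatorname{Hess}\rho_q(p)$ is the identity on $\gamma'(s)$ and equals $sS_q(p)$ on $\gamma'(s)^\perp$.

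In a parallel orthonormal frame, normal Jacobi fields solve $J''+RJ=0$, where $R(s)$ is symmetric. On a minimizing geodesic with regular ends $\gamma(a)$ and $\gamma(b)$, both $S_{\gamma(a)}(\gamma(s))$ and $-S_{\gamma(b)}(\gamma(s))$ solve, for $a<s<b$, the Riccati equation

$$U'+U^2+R=0.\tag{4}$$

We call $(q,p)$ *positive* if it is regular and $\operatorname{Hess}\rho_q(p)$ is positive definite. The positive pairs form an open set containing the diagonal. If $(q,p)$ is positive for all $p$ on a geodesic, then $\rho_q$ is strictly convex and $d_q$ is convex along that geodesic.

**Definition 2.1** The set $\Omega$ has *no focal points* if $\langle J,J'\rangle>0$ on $(0,\ell]$ for every normalized geodesic $\gamma:[0,\ell]\to\Omega$ and every nontrivial Jacobi field $J$ along $\gamma$ with $J(0)=0$.

**Lemma 2.1** *Let $\gamma:[a',b]\to M$ be a normalized minimizing geodesic with regular ends, and let $a'<a<b$. Then $S_{\gamma(a)}(\gamma(b))-S_{\gamma(a')}(\gamma(b))$ is positive definite.*

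*Proof* By the triangle inequality, $d_{\gamma(a)}-d_{\gamma(a')}$ has a minimum at $\gamma(b)$. So the difference is positive semidefinite. Let $e$ be in its kernel. Consider the two Jacobi fields with value $e$ at $b$ that vanish at $a$ and at $a'$, respectively. By (3) they have the same derivative at $b$, so they coincide. Since $\gamma(a')$ and $\gamma(a)$ are not conjugate, $e=0$. ∎

**Lemma 2.2** *Let $U$ and $-V$ be symmetric solutions of (4), and let $J''+RJ=0$. Put $\xi=J'-UJ$ and $\zeta=J'+VJ$. Then*

$$\langle (U+V)J,J\rangle''=2\langle U\xi,\xi\rangle+2\langle V\zeta,\zeta\rangle.\tag{5}$$

*Proof* Equation (4) gives $\xi'=-U\xi$ and $\langle UJ,J\rangle'=|J'|^2-\langle RJ,J\rangle-|\xi|^2$. The same identities hold for $-V$ and $\zeta$. Hence $\langle (U+V)J,J\rangle'=|\zeta|^2-|\xi|^2$, and one more differentiation gives (5). ∎

**Lemma 2.3** *For every compact $Z\subset M$ there is $r>0$ with the following property. Let $C\subset M$, $p\in C\cap Z$ and $v\in T_pM$ with $|v|<r$. Suppose that $\langle v,\exp_p^{-1}p'\rangle\le0$ for all $p'\in C$ with $d(p,p')<2r$. Then $p$ is the unique point of $C$ nearest to $\exp_pv$.*

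*Proof* Choose $r$ so that any two points within $3r$ of a common point of $Z$ form a positive pair. Put $q=\exp_pv$, and suppose that $p'\in C\setminus\{p\}$ satisfies $d(q,p')\le|v|$. Then $d(p,p')<2r$. Along the segment from $p$ to $p'$, the function $\rho_q$ is strictly convex and has nonnegative initial derivative. Thus $\rho_q(p')>\rho_q(p)$, a contradiction. ∎

## 3. CONVEX ANALYSIS

Convex functions on open subsets of $M$ are continuous, and convexity is a local property; see [19]. Let $o$ be the minimizer of the function $h$ in (H), normalized so that $h(o)=0$. The function $h$ has a positive lower bound on a small sphere about $o$, so it grows at least linearly with $d_o$. Therefore its sublevel sets are compact.

### 3.1. Convex Sets

We enlarge the sublevel sets of $h$ until a focal point appears.

**Proposition 3.1** *The set $\Omega$ has no focal points if and only if all pairs in $\Omega$ are positive. If $\Omega$ has focal points, then there is $c_*>0$ such that $B=\{h\le c_*\}$ has the following properties.*

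(i) *All pairs $(q,p)$ in $B$ are regular and satisfy $\operatorname{Hess}\rho_q(p)\ge0$.*

(ii) *$\operatorname{Hess}\rho_o$ is positive definite on $B$.*

(iii) *There are $z_*,y\in B$, at distance $\ell_*>0$, such that $S_{z_*}(y)$ is singular, while all pairs in $B$ at distance less than $\ell_*$ are positive.*

*Proof* If all pairs in $\Omega$ are positive, then a geodesic in $\Omega$ meets no cut point of its origin. It is therefore minimizing, and (3) shows that there are no focal points.

Suppose that some pair in $\Omega$ is not positive. Let $c_*$ be the supremum of those $c$ for which all pairs in $\{h<c\}$ are positive. The sublevel sets shrink to $o$, so $0<c_*<\infty$. All pairs in $B^\circ=\{h<c_*\}$ are positive. Both $B^\circ$ and $B$ are convex. By convexity of $h$ along segments to $o$, the set $B$ is the closure of $B^\circ$.

Suppose that $p,q\in B$ are joined by two minimizing geodesics. Take points $m_1\neq m_2$ on them at the same small distance $s$ from $p$, and let $m$ be the midpoint of $m_1$ and $m_2$. Strict convexity of $\rho_p$ near $p$ gives $d(p,m)<s$. Approximating $q,m_1,m_2$ by points of $B^\circ$, where distance functions are convex, gives $d(q,m)\le d(p,q)-s$. This contradicts the triangle inequality.

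The minimizing geodesic from $q$ to $p$ is thus unique, and it is a limit of minimizing geodesics of $B^\circ$. By (3) and passage to the limit, Jacobi fields along it that vanish at $q$ have nondecreasing norm. So $(q,p)$ is regular, and (i) follows by continuity.

For $p\in B\setminus\{o\}$, prolong the segment from $p$ to $o$ slightly, to a point $o'\in B$. Lemma 2.1 gives $S_o(p)>S_{o'}(p)\ge0$. This proves (ii).

If all pairs in $B$ were positive, compactness would give the same for $\{h\le c_*+\varepsilon\}$ with $\varepsilon>0$ small, contrary to the choice of $c_*$. Hence the pairs in $B$ that are not positive form a nonempty compact set, disjoint from the diagonal. A pair $(z_*,y)$ of least distance in this set satisfies (iii). By (3), it yields a nontrivial Jacobi field with $J(0)=0$ and $J'(\ell_*)=0$. So $\Omega$ has focal points. ∎

### 3.2. Convex Functions

In this subsection $\Omega$ has focal points. We keep the notation of Proposition 3.1, and let $\gamma_*$ be the normalized minimizing geodesic from $z_*=\gamma_*(0)$ to $y=\gamma_*(\ell_*)$. Our aim is to construct convex functions adapted to segments slightly longer than $\gamma_*$, along which the distance has ceased to be convex.

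**Lemma 3.1** *Let $h_1$ be convex on $\Omega$ with compact sublevel sets. Let $a<b$ and $\tau\in\mathbb R$, and let $g$ be convex on $\{h_1<b\}$. Then there is a convex function $G$ on $\Omega$, with compact sublevel sets, such that $G=g$ on $\{h_1\le a\}$ and*

$$G(p)\le\tau\quad\Longrightarrow\quad h_1(p)<b\ \text{ and }\ g(p)\le G(p).$$

*Proof* Fix $b'\in(a,b)$ and a bound $L$ for $|g|$ on $\{h_1\le b'\}$. Put $\psi=K(h_1-a)-L$, with $K$ so large that $\psi>\max\{L,\tau\}$ where $h_1\ge b'$. Set $G=\max\{g,\psi\}$ on $\{h_1\le b'\}$, and $G=\psi$ elsewhere. Near $\{h_1=b'\}$ we have $G=\psi$, so $G$ is convex. Its sublevel sets are compact because $G\ge\psi$. The other assertions follow from the definition. ∎

**Lemma 3.2** *Let $\Sigma$ be a point of $B$ or a minimizing segment in $B$, and let $O\subset\Omega$ be an open neighborhood of $\Sigma$. There is an open neighborhood $O'\subset O$ of $\Sigma$ with the following property. Every convex function $g$ on $O$ agrees on $O'$ with a convex function $G$ on $\Omega$ that has compact sublevel sets. If $g\ge0$ and its zero set lies in $O'$, then $G$ can be taken nonnegative, with the same zero set.*

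*Proof* Let $a,b$ be the ends of $\Sigma$, and put $E=d_a+d_b-d(a,b)$. The compact sets $\{E\le\tau\}$ decrease to $\Sigma$ as $\tau\downarrow0$. Choose $\tau>0$ with $\{E\le\tau\}\subset O$, and $\eta>0$ with $\eta\rho_o<\tau/2$ on $B$.

The function $d_a+\frac\eta2\rho_o$ is convex on a small open ball about $a$. On the rest of $B$ it has positive definite Hessian, by Proposition 3.1. The same holds for $b$. Hence $E+\eta\rho_o$ is convex on $\{h<c_*+\varepsilon\}$ for some $\varepsilon>0$. Lemma 3.1 turns it into a convex function $h_1$ on $\Omega$, with compact sublevel sets, such that

$$\Sigma\subset O':=\{h_1<\tau/2\},\qquad\{h_1\le\tau\}\subset O.$$

Now apply Lemma 3.1 to $g$ and $h_1$, with the levels $\tau/2<\tau$ and the threshold $0$. ∎

**Lemma 3.3** *There is a smooth field $Q$ of positive definite symmetric matrices, defined near $[0,\ell_*]$, such that $\langle QJ,J\rangle''>0$ on $[0,\ell_*]$ for every nontrivial normal Jacobi field $J$ along $\gamma_*$.*

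*Proof* Through $J''=-RJ$, we regard such second derivatives as quadratic forms in $(J,J')$. Choose a smooth $\varphi>0$ with $\varphi=1$, $\varphi'=0$ and $\varphi''$ large at both $0$ and $\ell_*$. For small $s_0\in(0,\ell_*/2)$,

$$(\varphi|J|^2)''\ge|J|^2+|J'|^2\quad\text{on }[0,s_0]\cup[\ell_*-s_0,\ell_*].\tag{6}$$

We also take $s_0$ so small that points of $\gamma_*([-s_0,\ell_*+s_0])$ at distance at most $2s_0$ form positive pairs. For small $\varepsilon\ge0$, put

$$U_\varepsilon(s)=S_{\gamma_*(-\varepsilon)}(\gamma_*(s)),\qquad V_\varepsilon(s)=S_{\gamma_*(\ell_*+\varepsilon)}(\gamma_*(s)).$$

On $[s_0,\ell_*-s_0]$, both $U_0$ and $V_0$ are positive definite, by Proposition 3.1(iii). The form (5) for $U_0,V_0$ is then positive definite there, because $\xi=\zeta=0$ forces $J=J'=0$. Choose $\delta>0$ so that it stays positive definite after adding $\delta(\varphi|J|^2)''$. We claim that

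$$Q=U_\varepsilon+V_\varepsilon+\delta\varphi\,\mathrm{Id}$$

works for small $\varepsilon>0$.

On the middle interval this follows by continuity. On $[0,s_0]$ we have $U_\varepsilon>0$, and $V_\varepsilon$ converges uniformly to $V_0\ge0$. Thus $Q>0$ there, and (5) and (6) give

$$\langle QJ,J\rangle''\ge(\delta-o(1))(|J|^2+|J'|^2)\qquad(\varepsilon\to0).$$

The other end interval is treated in the same way. ∎

Let $\gamma$ be a normalized geodesic with $\gamma'(0)$ close to $\gamma_*'(0)$ in $TM$. Choose along it a parallel orthonormal normal frame $\{e_i\}$, depending smoothly on $\gamma'(0)$. The Fermi coordinates $(s,u)\mapsto\exp_{\gamma(s)}\sum u_ie_i(s)$ cover a fixed neighborhood of $\gamma_*([0,\ell_*])$.

**Lemma 3.4** *There are $K>0$ and an open neighborhood $O\subset\Omega$ of $\gamma_*([0,\ell_*])$ such that, for all $\gamma$ close enough to $\gamma_*$, the functions*

$$g^\pm_\gamma=K\langle Q(s)u,u\rangle\pm s$$

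*are convex on $O$. They satisfy $g_\gamma^\pm(\gamma(s))=\pm s$ and $\operatorname{grad}g^\pm_\gamma(\gamma(s))=\pm\gamma'(s)$.*

*Proof* The last assertion is immediate. Put $\Theta=\langle Q(s)u,u\rangle$. Let $b_s(u,v)$ be the value of $\langle QJ,J\rangle''(s)$ for the normal Jacobi field along $\gamma$ with $J(s)=u$ and $J'(s)=v$. This form depends on $\gamma$ only through $R$. By Lemma 3.3, it is uniformly positive definite for $s$ near $[0,\ell_*]$ and $\gamma$ near $\gamma_*$.

Describe a unit vector $w$ by its base point $(s,u)$, the vector $v$ of its $u$-components, and its $s$-component. Suppose first that $u,v$ are small. Since Hessians are even in $w$, we may assume that the $s$-component is positive.

Let $w_t$ be the unit vector with data $(s,tu,tv)$, and let $\gamma_t$ be the geodesic with $\gamma_t'(s)=w_t$. The variation field at $t=0$ is the Jacobi field $J$ above. Therefore

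$$\Theta(\gamma_t(\sigma))=t^2\langle QJ,J\rangle(\sigma)+O(t^3),\qquad s(\gamma_t(\sigma))=\sigma+O(t^2).$$

These are Taylor expansions of smooth functions, so they may be differentiated twice in $\sigma$. By compactness, there are constants $r,c,C>0$, independent of $s$ and $\gamma$, such that for $|u|,|v|\le r$,

$$\operatorname{Hess}\Theta(w,w)\ge c(|u|^2+|v|^2),\qquad|\operatorname{Hess}s(w,w)|\le C(|u|^2+|v|^2).$$

Suppose now that $|v|\ge r$. At $u=0$ we have $\operatorname{Hess}\Theta(w,w)=2\langle Qv,v\rangle$. So this quantity has a uniform positive lower bound for small $u$, while $\operatorname{Hess}s$ is bounded.

In both cases, $\operatorname{Hess}(K\Theta\pm s)(w,w)\ge0$ for $K$ large and $u$ small, uniformly in $\gamma$. ∎

We collect what the following sections need.

**Theorem 3.1** *Assume (H), and suppose that $\Omega$ has focal points. Then there are points $z,x,y\in\Omega$, normalized minimizing geodesics $\alpha:[0,\ell]\to\Omega$ from $z$ to $x$ and $\beta:[0,\ell']\to\Omega$ from $z$ to $y$, and convex functions $G,G_0,g_\alpha,g_\beta$ on $\Omega$ with compact sublevel sets, such that:*

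(i) *$0<\ell<\ell'$, and $y$ is the unique point of $\beta$ nearest to $x$.*

(ii) *$G\ge0$, and its zero set is the segment $\beta$.*

(iii) *$g_\alpha$ and $g_\beta$ are smooth near $\alpha$ and $\beta$, with*

$$g_\alpha(\alpha(s))=-s,\quad\operatorname{grad}g_\alpha(\alpha(s))=-\alpha'(s),\quad g_\beta(\beta(s))=s,\quad\operatorname{grad}g_\beta(\beta(s))=\beta'(s).$$

*Moreover, $g_\alpha\le0$ on $\beta$.*

(iv) *$G_0\ge0$, and its zero set has exactly two points nearest to $z$.*

*Proof* Take $O$ from Lemma 3.4, and then $O'$ from Lemma 3.2 with $\Sigma=\gamma_*([0,\ell_*])$. Put $z=\gamma_*(-\varepsilon)$, with $\varepsilon>0$ small. By Lemma 2.1, $S_z(y)<S_{z_*}(y)$. So there is a unit vector $e\perp\gamma_*'(\ell_*)$ with $\langle S_z(y)e,e\rangle<0$. Along $\sigma(t)=\exp_y(te)$, the function $d_z$ has a nondegenerate local maximum at $t=0$.

Put $x=\sigma(\eta)$, with $\eta>0$ small. Then $d(z,x)<d(z,y)$, and Lemma 2.3 completes the proof of (i).

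For small $\varepsilon$ and $\eta$, the geodesics $\alpha$ and $\beta$ are close to $\gamma_*$, and both segments lie in $O'$. Let $g_\alpha$ and $g_\beta$ be the extensions of $g_\alpha^-$ and $g_\beta^+$ given by Lemma 3.2. We have $g_\alpha(z)=0$, and $g_\alpha(y)$ is close to $-\ell_*$. By convexity, $g_\alpha\le0$ on $\beta$. This proves (iii).

The function $\max\{g_\beta^++g_\beta^-,\ g_\beta^+-\ell',\ g_\beta^-\}$ is convex and nonnegative on $O$. It vanishes exactly where $u=0$ and $0\le s\le\ell'$. Its extension $G$ satisfies (ii).

Finally, choose small $t_-<0<t_+$ such that the points $q_\pm=\sigma(t_\pm)$ are equidistant from $z$. They are the only points of $\sigma([t_-,t_+])$ nearest to $z$. This segment is the zero set of $d_{q_-}+d_{q_+}-d(q_-,q_+)$, which is nonnegative and convex on a fixed small ball about $y$. Lemma 3.2, with $\Sigma=\{y\}$, gives $G_0$. ∎

## 4. REGULARIZATION

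For $f\in\Gamma(\Omega)$, $x\in\Omega$ and $\lambda>0$, let $P_\lambda(x)$ be the set of minimizers of $f+\lambda\rho_x$ on $\Omega$. The three lemmas below hold whether or not $\Omega$ has focal points.

**Lemma 4.1** *The set $P_\lambda(x)$ is nonempty.*

*Proof* The function $f$ is bounded on a small closed ball about $x$. Convexity along minimizing geodesics from $x$ then gives $f\ge-C(1+d_x)$ for some $C$. So each sublevel set of $f+\lambda\rho_x$ is bounded. It is also a closed subset of a sublevel set of $f$, hence compact. ∎

**Lemma 4.2** *Let $y\in P_\lambda(x)$ and $p\in\Omega$. Suppose that $(x,y)$ is regular, and that $(p,w)$ is positive for all $w$ on the segment from $y$ to $x$. Then*

$$f(p)\ge f(y)+\lambda\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle,\tag{7}$$

$$f(x)\ge f(y)+\lambda d^2(x,y),\tag{8}$$

*and, if $p\ne y$,*

$$d(x,p)\ge d(y,p)+\frac{f(y)-f(p)}{\lambda\,d(y,p)}.\tag{9}$$

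*Proof* Let $\gamma:[0,1]\to\Omega$ be the minimizing geodesic from $y$ to $p$. Convexity and minimality give

$$t(f(p)-f(y))\ge f(\gamma(t))-f(y)\ge-\lambda\big(\rho_x(\gamma(t))-\rho_x(y)\big).$$

Dividing by $t$ and letting $t\downarrow0$ yields (7). The same argument with $x$ in place of $p$ yields (8). Since $d_p$ is convex along the segment from $y$ to $x$,

$$d(x,p)\ge d(y,p)-\frac{\langle\exp_y^{-1}p,\exp_y^{-1}x\rangle}{d(y,p)}.$$

Together with (7), this gives (9). ∎

The next lemma lets real-valued objectives imitate projections.

**Lemma 4.3** *Let $F,\psi\ge0$ be continuous on $\Omega$. Suppose that $F$ has compact sublevel sets and that $C=\{F=0\}$ is nonempty. Let $\phi_\delta\ge\psi+F/\delta$ be functions that converge to $\psi$ pointwise on $C$ as $\delta\downarrow0$. Let $w_\delta\to w$, and let $p_\delta$ minimize $\phi_\delta+\rho_{w_\delta}$. Then $p_\delta$ eventually stays in a compact subset of $\Omega$, and all its cluster points minimize $\psi+\rho_w$ on $C$.*

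*Proof* For every $p\in C$,

$$\psi(p_\delta)+F(p_\delta)/\delta+\rho_{w_\delta}(p_\delta)\le\phi_\delta(p)+\rho_{w_\delta}(p)\longrightarrow\psi(p)+\rho_w(p).$$

Hence $F(p_\delta)\to0$, and both assertions follow. ∎

## 5. PROXIMAL POINT ALGORITHM

By Lemma 4.1, proximal sequences always exist. We now determine when they are unique. If all pairs in $\Omega$ are regular, let $\partial f(y)$ be the set of $v\in T_yM$ such that $f(p)\ge f(y)+\langle v,\exp_y^{-1}p\rangle$ for all $p\in\Omega$.

**Theorem 5.1** *Assume (H).*

(i) *If $\Omega$ has no focal points, then for every $f\in\Gamma(\Omega)$ the point $x_{k+1}$ in (1) is unique. It is the only solution of*

$$\lambda_k\exp^{-1}_{x_{k+1}}x_k\in\partial f(x_{k+1}).\tag{10}$$

(ii) *If $\Omega$ has focal points, then for every $\lambda>0$ there are $f\in\Gamma(\Omega)$ and $w\in\Omega$ such that $P_\lambda(w)$ has more than one point.*

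*Proof* (i) By Proposition 3.1, all pairs in $\Omega$ are positive. So $f+\lambda_k\rho_{x_k}$ is strictly convex, and its minimizer is unique. That minimizer satisfies (10) by (7). Conversely, adding the subgradient inequality in (10) to the gradient inequality for $\lambda_k\rho_{x_k}$ shows that any solution of (10) is a minimizer.

(ii) Take $z$ and $G_0$ from Theorem 3.1. Let $q_\pm$ be the two points of $C=\{G_0=0\}$ nearest to $z$, and let $O_\pm$ be disjoint open neighborhoods of them. Choose a small closed ball $W\subset\Omega$ about $z$ such that, for $w\in W$, all points of $C$ nearest to $w$ lie in $O_-\cup O_+$. Take $w_\pm\in W\setminus\{z\}$ on minimizing segments from $z$ to $q_\pm$. Since a minimizing curve has no corner, $q_\pm$ is the unique point of $C$ nearest to $w_\pm$.

Suppose that, for all $\delta>0$ and $w\in W$, the function $G_0/\delta+\rho_w$ has a unique minimizer $p_\delta(w)$. Uniqueness and compactness of the sublevel sets of $G_0$ make $p_\delta$ continuous on $W$. By Lemma 4.3 and compactness of $W$, for small $\delta$ we have

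$$p_\delta(W)\subset O_-\cup O_+,\qquad p_\delta(w_\pm)\in O_\pm.$$

This is impossible, because $W$ is connected. So $f=\lambda G_0/\delta$ has the required property for some $\delta$. ∎

## 6. CONVERGENCE OF THE PROXIMAL POINT ALGORITHM

A sequence $\{x_k\}$ is *Fejér convergent* to $U^*$ if $d(x_{k+1},p)\le d(x_k,p)$ for all $k$ and all $p\in U^*$.

**Theorem 6.1** *Assume (H), and suppose that $\Omega$ has no focal points. Then every proximal sequence of $f\in\Gamma(\Omega)$ is Fejér convergent to $U^*$ and satisfies*

$$f(x_k)-f(p)\le\frac{d^2(x_0,p)}{4T_k}\qquad(p\in\Omega,\ k\ge1).\tag{11}$$

*If $\sum1/\lambda_k=\infty$, then $f(x_k)\to\inf f$; if also $U^*\neq\emptyset$, then $\{x_k\}$ converges to a point of $U^*$. For any $x_0\ne p$, any $k\geq1$ and any parameters, equality holds in (11) for some $f\in\Gamma(\Omega)$ with $U^*=\{p\}$.*

*Proof* By Proposition 3.1, Lemma 4.2 applies to every step. Inequality (9) gives Fejér convergence.

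Put $r_j=d(x_j,p)$, $\Delta_j=f(x_j)-f(p)$ and $v_j=T_j\Delta_j$. To prove (11) we may assume $\Delta_k>0$. Then $\Delta_j$ and $r_j$ are positive for $j\le k$. Define the nonincreasing function

$$\Phi(r)=\begin{cases}r_0^2/4,&0\le r\le r_0/2,\\ r(r_0-r),&r_0/2\le r\le r_0.\end{cases}$$

We prove by induction that $v_j\le\Phi(r_j)$. For $j=0$ both sides vanish.

Let $j<k$, and put $s=\Delta_{j+1}/(\lambda_jr_{j+1})$ and $q=r_{j+1}+s$. By (9), $q\le r_j$. In particular $d(x_j,x_{j+1})\ge s$, and (8) gives

$$\Delta_j\ge\Delta_{j+1}+\lambda_js^2=\frac{q}{r_{j+1}}\Delta_{j+1}.$$

Since $v_j\le\Phi(r_j)\le\Phi(q)$, it follows that

$$v_{j+1}=T_j\Delta_{j+1}+sr_{j+1}\le\frac{r_{j+1}}q\,\Phi(q)+\frac sq\,(qr_{j+1}).$$

If $q\ge r_0/2$, the right side equals $r_{j+1}(r_0-r_{j+1})$, which is at most $\Phi(r_{j+1})$. If $q<r_0/2$, it is a convex combination of two numbers not exceeding $r_0^2/4=\Phi(r_{j+1})$. This proves (11).

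If $T_k\to\infty$, then (11) gives $f(x_k)\to\inf f$. If also $U^*\ne\emptyset$, the sequence is bounded and lies in a closed sublevel set of $f$. So it has a cluster point, which belongs to $U^*$. The distance to this point is nonincreasing, and hence the whole sequence converges to it.

For equality in (11), take $f=\mu d_p+\max\{h-c,0\}$, with $\mu=r_0/(2T_k)$ and $c\ge\max\{h(x_0),h(p)\}$. For $j\le k$, the point $x_j$ lies on the segment from $x_0$ to $p$, with $r_j=r_0-\mu T_j$. Thus $f(x_k)=r_0^2/(4T_k)$. ∎

We turn to the powers $\Omega^N$. They are open and convex in $M^N$, and they satisfy (H) with the function $\sum_ih(m_i)$, where $m=(m_1,\dots,m_N)$.

In Theorem 3.1, projecting $x$ onto $\beta$ increases the distance to $z$. The next proof transfers this gain, with almost no loss, to a larger group of unused coordinates, and then repeats the projection. Write $\mathbf z=(z,\dots,z)$ and $t^+=\max\{t,0\}$.

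**Proposition 6.1** *Assume (H), and suppose that $\Omega$ has focal points. Then there are $c,D>0$ such that the following holds for all large $N$. There are a nonnegative $f\in\Gamma(\Omega^N)$ with $f(\mathbf z)=0$, a point $p_0$ with $d(p_0,\mathbf z)=D$, and parameters $\lambda_0,\dots,\lambda_L$, such that every proximal sequence starting sufficiently near $p_0$ satisfies*

$$d^2(x_L,\mathbf z)\ge cN,\qquad T_{L+1}f(x_{L+1})\ge cN.$$

*Proof* We use the objects of Theorem 3.1.

*Step 1: blocks of coordinates.* Fix $\kappa$ with $1<\kappa<(\ell'/\ell)^2$. Fix $n_0\geq1$ such that $\lfloor\kappa n\rfloor\ge\sqrt\kappa\,n$ for all $n\ge n_0$, and put $n_{j+1}=\lfloor\kappa n_j\rfloor$. For large $N$, let $t\ge1$ be the largest index with $n_0+\dots+n_t\le N$. The $n_j$ grow geometrically, with ratios between $\sqrt\kappa$ and $\kappa$. Hence $n_t\ge c_1N$, with $c_1>0$ independent of $N$.

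Choose disjoint blocks of coordinates $I_0,\dots,I_t$ with $|I_j|=n_j$. Let $\mathbf y_j$ be the point whose coordinates equal $y$ in $I_j$ and $z$ elsewhere. Put $p_0=\mathbf y_0$, so that $D=\sqrt{n_0}\,\ell'$.

*Step 2: a chain of projections.* We construct points $p_1,\dots,p_L$, with $p_L=\mathbf y_t$, and convex functions $F_1,\dots,F_L\ge0$ on $\Omega^N$, such that:

(P1) $p_k$ is the unique point of $\{F_k=0\}$ nearest to $p_{k-1}$;

(P2) $F_k$ vanishes at $\mathbf z$ and at $p_k,\dots,p_L$.

The chain passes through $\mathbf y_0,\dots,\mathbf y_t$ in order. We describe the stage from $\mathbf y_j$ to $\mathbf y_{j+1}$, writing $n=n_j$ and $n'=n_{j+1}$.

Identify $(a,b)\in[0,\sqrt n\,\ell']\times[0,\sqrt{n'}\,\ell]$ with the point whose coordinates are $\beta(a/\sqrt n)$ in $I_j$, $\alpha(b/\sqrt{n'})$ in $I_{j+1}$, and $z$ elsewhere. This embeds the Euclidean rectangle isometrically, and takes straight segments to geodesics. Define the convex functions

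$$A(m)=\frac1{\sqrt n}\sum_{i\in I_j}g_\beta(m_i),\qquad A'(m)=\frac1{\sqrt{n'}}\sum_{i\in I_{j+1}}g_\alpha(m_i).$$

On the rectangle we have $A=a$ and $A'=-b$. By Theorem 3.1(iii), their gradients in $\Omega^N$ at points of the rectangle are $\partial_a$ and $-\partial_b$.

For a large integer $\nu$, put $\theta=\pi/(2\nu)$ and $R_i=\sqrt{n'}\,\ell\,(\cos\theta)^{i-\nu}$, for $0\le i\le\nu$. Since $(\cos\theta)^\nu\to1$ and $n'\ell^2<n\ell'^2$, we may assume $R_0<\sqrt n\,\ell'$. The stage has three parts.

1. Let $a_0>\dots>a_\nu$ be equally spaced from $\sqrt n\,\ell'$ to $R_0$. For $i=1,\dots,\nu$, move to $(a_i,0)$, using the function $(A-a_i)^+$.
2. For $i=1,\dots,\nu$, move to $(R_i\cos i\theta,\ R_i\sin i\theta)$, using the function $(A\sin i\theta+A'\cos i\theta)^+$. At the end, the coordinates in $I_{j+1}$ equal $x$, and all others equal $z$.
3. Move to $\mathbf y_{j+1}$, using the function $\sum_{i\in I_{j+1}}G(m_i)$.

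In part 2, the old point minus the new point is

$$R_{i-1}\sin\theta\,(\sin i\theta,\,-\cos i\theta).\tag{12}$$

So $a$ decreases and $b$ does not decrease, and all these points lie in the rectangle.

In parts 1 and 2, the convex function inside $(\cdot)^+$ vanishes at the new point. Its gradient there points to the old point; in part 2 this is (12). The steps are uniformly short when $\nu$ is large. Hence the gradient inequality and Lemma 2.3, applied in $M^N$, give (P1). In part 3, (P1) follows coordinate by coordinate from Theorem 3.1(i) and (ii).

We check (P2). All the functions vanish at $\mathbf z$. After the stage, the coordinates in $I_j$ stay at $z$, and those in $I_{j+1}$ stay on $\beta$. At such points $A=0$, and $A'\le0$ by Theorem 3.1(iii). So all functions of the stage vanish there. Within the stage, the functions of part 1 remain zero because $a$ decreases. Those of part 2 remain zero because $\sin((i-i')\theta)\le0$ for $i\le i'\le\nu$.

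*Step 3: one convex objective.* Put $F_0(m)=\sum_i(h(m_i)-c_2)^+$, where $c_2$ bounds $h$ on $\alpha$ and $\beta$. This function has compact sublevel sets, and it vanishes at $\mathbf z$ and at all the $p_k$. Put $R=\sqrt{n_t}\,\ell'=d(p_L,\mathbf z)$, and define

$$A_t(m)=\frac1{\sqrt{n_t}}\sum_{i\in I_t}g_\beta(m_i),\qquad F_{L+1}=\frac R2A_t^+.$$

Let $Z_k=\{F_0=\dots=F_k=0\}$. By (P1) and (P2), $p_k$ is the unique point of $Z_k$ nearest to $p_{k-1}$.

The convex set $Z_L$ contains the segment from $\mathbf z$ to $p_L$. On $Z_L$, the coordinates in $I_t$ lie on $\beta$. So there $0\le A_t\le R$ and, by the Cauchy–Schwarz inequality, $d(p_L,\cdot)\ge R-A_t$, with equality only on that segment. Hence the unique minimizer of $F_{L+1}+\rho_{p_L}$ on $Z_L$ is the midpoint $p_{L+1}$ of the segment, and $F_{L+1}(p_{L+1})=R^2/4$.

For $0<\delta<1$, set

$$f=\sum_{k=0}^{L+1}\delta^{2k}F_k,\qquad\lambda_{k-1}=\delta^{2k+1}\quad(1\le k\le L),\qquad\lambda_L=\delta^{2L+2}.$$

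Then $f\in\Gamma(\Omega^N)$, $f\ge0$ and $f(\mathbf z)=0$. For $1\le k\le L$, we have $f/\lambda_{k-1}\ge(F_0+\dots+F_k)/\delta$, and $f/\lambda_{k-1}\to0$ on $Z_k$ as $\delta\to0$. Also $f/\lambda_L\ge F_{L+1}+(F_0+\dots+F_L)/\delta$, and $f/\lambda_L=F_{L+1}$ on $Z_L$.

Let $\delta\to0$ and $x_0\to p_0$. Lemma 4.3 and induction show that $x_k\to p_k$ for $k\le L+1$, whichever minimizers are selected in (1). Consequently

$$d^2(x_L,\mathbf z)\to R^2,\qquad T_{L+1}f(x_{L+1})\ge F_{L+1}(x_{L+1})\to R^2/4.$$

Since $R^2\ge c_1\ell'^2N$, the proposition follows with $c=c_1\ell'^2/5$, by fixing $\delta$ small. ∎

Let $C_N\in[0,\infty]$ be the least constant for which (2) holds for all $f\in\Gamma(\Omega^N)$ with $U^*\ne\emptyset$, all positive parameters, all proximal sequences and all $k\ge1$.

**Theorem 6.2** *Assume (H). If $\Omega$ has no focal points, then $C_N=1/4$ for all $N$. Otherwise $C_N\ge cN$ for some $c>0$ and all large $N$. If $\Omega$ is bounded, then $C_N\le c'N$ for some $c'$ and all $N$.*

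*Proof* The function $\rho$ of a product is the sum of the functions $\rho$ of the factors. So if all pairs in $\Omega$ are positive, the same holds in $\Omega^N$. The first assertion then follows from Proposition 3.1 and Theorem 6.1. The second follows from Proposition 6.1, with $x_0=p_0$.

Let $\Omega$ be bounded, and let $p\in U^*$ be nearest to $x_0$. Choose $r>0$ such that pairs in $\overline\Omega$ at distance less than $2r$ are positive. The same then holds in every $\Omega^N$. Comparing $x_{j+1}$ with $p$ in (1) gives $d(x_j,x_{j+1})\le d(x_j,p)$. If $d(x_0,p)<r$, it follows by induction that Lemma 4.2 applies at every step and that $d(x_j,p)<r$. The proof of (11) then goes through unchanged.

Suppose that $d(x_0,p)\ge r$. Put $R=\sqrt N\operatorname{diam}\Omega$, $s_j=d(x_j,x_{j+1})$ and $\Delta_j=f(x_j)-f(p)$. We may assume $\Delta_k>0$. Compare $x_{j+1}$ in (1) with the point at fraction $\tau$ of a minimizing segment from $x_{j+1}$ to $p$. This gives $\tau\Delta_{j+1}\le\frac{\lambda_j}2((s_j+\tau R)^2-s_j^2)$. Letting $\tau\downarrow0$,

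$$\Delta_{j+1}\le\lambda_js_jR\le\lambda_jR^2.$$

Comparison with $x_j$ gives $\Delta_j\ge\Delta_{j+1}+\lambda_js_j^2/2\ge(1+a)\Delta_{j+1}$, where $a=\Delta_{j+1}/(2\lambda_jR^2)\le1/2$. Thus

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac1{3\lambda_jR^2}.$$

Summing over $j<k$, we obtain $T_k\Delta_k\le3R^2\le3N(\operatorname{diam}\Omega/r)^2d^2(x_0,p)$. ∎

We can now state the main result.

**Theorem 6.3** *Let $\Omega$ be an open convex subset of a complete Riemannian manifold, possibly the whole manifold, and assume (H). The following are equivalent.*

(a) *$\Omega$ has no focal points.*

(b) *For all $f\in\Gamma(\Omega)$, $x\in\Omega$ and $\lambda>0$, the function $f+\lambda\rho_x$ has exactly one minimizer.*

(c) *Every proximal sequence of every $f\in\Gamma(\Omega)$ is Fejér convergent to $U^*$.*

(d) *$\sup_NC_N<\infty$.*

(e) *$C_N=1/4$ for all $N$.*

*In (b) and (c), it suffices to consider one fixed value of the parameter.*

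*Proof* Theorem 5.1 shows that (a) and (b) are equivalent. Theorem 6.2 shows that (a), (d) and (e) are equivalent. Theorem 6.1 shows that (a) implies (c).

Suppose that (a) fails, and fix $\lambda>0$. With the objects of Theorem 3.1, take $f=\lambda G/\delta$ and $x_0=x$. Then $z\in U^*$, and Lemma 4.3 gives $x_1\to y$ as $\delta\to0$. Since $d(y,z)>d(x,z)$, property (c) fails. ∎

With infinitely many factors, focal points lead to divergence.

**Corollary 6.1** *Assume (H), and suppose that $\Omega$ has focal points. For integers $N_j\geq1$, consider the space*

$$X=\Big\{m\in\prod_{j\ge1}\Omega^{N_j}:\ \sum_j2^{-j}d^2(m_j,\mathbf z)<\infty\Big\},\qquad d_X^2(m,m')=\sum_j2^{-j}d^2(m_j,m_j').$$

*For suitable $N_j$, there is a lower semicontinuous $f:X\to[0,\infty]$, convex along coordinatewise geodesics and with minimum value $0$, that has the following property. For some starting point and some parameters $\lambda_k\le1$, proximal sequences exist and all of them are unbounded.*

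*Proof* By Proposition 6.1, choose $N_j$, $f_j$, a point $p^j$ and a finite list of parameters such that all proximal sequences starting near $p^j$ reach distance at least $2^j$ from $\mathbf z$. Multiply $f_j$ and its list by a common factor $\varepsilon_j>0$; this does not change those sequences. Concatenate the lists, put $f(m)=\sum_j2^{-j}\varepsilon_jf_j(m_j)$, and start at $(p^j)_j\in X$.

Choose the $\varepsilon_j$ successively, so small that $\varepsilon_jf_j(p^j)\le1$ and all parameters are at most $1$. Then the starting value of $f$ is finite, and (1) splits into independent, solvable problems on the factors. In a step with parameter $\lambda$, the $j$-th component moves by at most $(2\varepsilon_jf_j(p^j)/\lambda)^{1/2}$. So we may also take $\varepsilon_j$ small enough that this component is still near $p^j$ when its own list begins. During that list, the squared distance in $X$ to $(\mathbf z)_j$ reaches at least $2^j$. ∎

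## 7. FINAL REMARKS

A complete simply connected manifold without focal points satisfies (H), with $h=\rho_o$. Gulliver [11] constructed manifolds without focal points whose curvature takes both signs. On their universal covers, Theorems 5.1 and 6.1 give the conclusions of [7] together with the optimal rate. So the class found here is strictly larger than the class of Hadamard manifolds.

On the other hand, a complete noncompact manifold of positive sectional curvature satisfies (H) by [8], and has conjugate points by [9]. Hence properties (b)–(e) fail on every such manifold, for example on a paraboloid.

An open cap of center $o$ and radius $r\le\pi/2$ in the unit sphere $S^n$, $n\ge2$, satisfies (H) with $h=1/(r-d_o)$. Normal Jacobi fields vanishing at $0$ have norm proportional to $\sin s$, so the cap has no focal points exactly when $r\le\pi/4$. Thus $C_N=1/4$ for $r\le\pi/4$, while $C_N$ has exact order $N$ for $\pi/4<r\le\pi/2$.

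Two limits of the negative results should be kept in mind. Proposition 6.1 uses rapidly decreasing parameters, which the convergence theorem of [7] permits; it asserts nothing about constant parameters. Also, we do not claim that focal points force proximal sequences to diverge on $\Omega$ itself. Divergence has been proved only for the infinite product in Corollary 6.1.
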